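\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{formalupper}{Theorem \ref{thm:upper}}
\newtheorem*{formallower}{Theorem \ref{thm:lower}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\meas}{meas}

\title{On the Optimal Sample Complexity of Learning\\ Gaussian Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

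\begin{document}
\maketitle

\begin{abstract}
A Sum-Product Network (SPN) describes a distribution by a directed acyclic graph (DAG) whose leaves are simple distributions and whose internal nodes form mixtures and products. \citet{AA20} showed that a tree structured SPN with $k$ mixing weights and $e$ Gaussian leaves of dimension $d$ can be learned to Total Variation error $\epsilon$ from $\widetilde O(p/\epsilon^2)$ samples, where $p=ed^2+k$. They left open the case of general DAGs, the agnostic setting, and lower bounds for deep networks.

We address all three questions and determine the logarithmic factor. Every Gaussian SPN, on any DAG, can be learned from $O((p\log p+\log(1/\delta))/\epsilon^2)$ samples with failure probability $\delta$. The constant is absolute and there is no factor of $\log(1/\epsilon)$. The learner is proper, and agnostic with approximation factor $3+2^{-p}$. A tree of depth two shows that the bound is optimal as a function of $p$, $\epsilon$ and $\delta$. Moreover, every structure requires $\Omega(ed^2/\epsilon^2)$ samples.

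The upper bound rests on an approximation theorem. The difference of two SPNs, however close they are, can be approximated with small \emph{relative} $L_1$ error by a function that is piecewise polynomial, of degree $p^{O(1)}$, in $O(p)$ parameters.
\end{abstract}

\section{Introduction}

Sum-Product Networks \citep{Darwiche03,PD11} build complicated distributions out of simple ones. An SPN is a rooted DAG. Each leaf holds a base distribution on some of the coordinates, which in this paper is an arbitrary Gaussian. A sum node mixes the distributions of its children, a product node multiplies them, and the root gives the distribution of the network. A Gaussian Mixture Model (GMM) is the case of a single sum node.

Much of the economy of SPNs comes from letting a node have several parents. For example, a hidden Markov model with Gaussian emissions is an SPN whose size is linear in the length of the sequence, while unfolding that DAG gives a tree of exponential size. Bounds for trees therefore say little about such networks.

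How many samples are needed to learn an SPN with $p$ parameters in Total Variation (TV) distance? \citet{AA20} proved that $\widetilde O(p/\epsilon^2)$ samples suffice when the graph is a tree and the data come exactly from the model. The $\widetilde O$ hides several logarithmic factors, both in the size of the network and in $1/\epsilon$. The only lower bound they give is the one inherited from GMMs.

We show that the worst-case answer is $\Theta(p\log p/\epsilon^2)$. It is the same for trees and for DAGs, and for realizable and agnostic learning. We also give a lower bound that applies to each structure individually.

Methods that discretize the model, or approximate each density to accuracy $\epsilon$, pay a price that grows as $\epsilon\to0$. We avoid this price by approximating the \emph{difference} of two densities up to a small fraction of its own norm. This requires control of arbitrarily deep cancellation among exponentially many Gaussians, with no bound on their means or condition numbers. Most of the paper is devoted to that task.

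\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. All Gaussians are nondegenerate and are identified with their densities. A \emph{quadratic} is a polynomial of degree at most two, $\partial_v$ is the derivative along the vector $v$, and $\meas$ is Lebesgue measure. All implied constants are absolute, including the exponent in $N^{O(1)}$.

\section{The Distribution Learning Framework}

For distributions $f,g$ on $\R^n$, let $\TV(f,g)=\sup_E|f(E)-g(E)|$, the supremum being over Borel sets. For densities this equals $\frac12\|f-g\|_1$.

\begin{definition}[PAC and agnostic learning]
A class $\cF$ is \emph{$C$-agnostically learned} from $m(\epsilon,\delta)$ samples if there is a learner that, for all $\epsilon,\delta\in(0,1)$ and every distribution $g$, maps $m(\epsilon,\delta)$ i.i.d.\ samples from $g$ to a distribution $\hat f$ satisfying
\[
\TV(\hat f,g)\le C\inf_{f\in\cF}\TV(f,g)+\epsilon
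\]
with probability at least $1-\delta$. The class is \emph{PAC-learned} if this is required only for $g\in\cF$. The learner is \emph{proper} if always $\hat f\in\cF$.
\end{definition}

Our upper bound uses a proper agnostic learner. Our lower bounds hold even for improper PAC-learners.

\section{Main Results}

We first state the results for leaves of a common dimension $d$.

\begin{theorem}[Informal]\label{thm:upper}
Consider the SPNs on any fixed DAG with $k$ mixing weights and $e$ Gaussian leaves of dimension $d$, and let $p=ed^2+k\ge2$. This class can be properly $(3+2^{-p})$-agnostically learned from
\[
O\left(\frac{p\log p+\log(1/\delta)}{\epsilon^2}\right)
\]
samples.
\end{theorem}

Compared with the main theorem of \citet{AA20}, the graph need not be a tree, the target need not be an SPN, and the hidden factors are replaced by a single $\log p$. The theorem also improves the known bounds for mixtures of $k$ Gaussians in $\R^d$. At constant confidence it gives $O(kd^2\log(2kd)/\epsilon^2)$ samples, and $O(kd\log(2kd)/\epsilon^2)$ for axis-aligned components. Section~\ref{sec:previous} has the comparison.

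\begin{theorem}[Informal]\label{thm:lower}
Every structure with $e$ Gaussian leaves of dimension $d$ requires $\Omega((ed^2+\log(1/\delta))/\epsilon^2)$ samples. Some trees of depth two with univariate leaves require $\Omega(p\log p/\epsilon^2)$ samples.
\end{theorem}

\begin{remark}[Tightness]
By the two theorems, the largest sample complexity of a structure with at most $p$ parameters is
\[
\Theta\left(\frac{p\log p+\log(1/\delta)}{\epsilon^2}\right)
\]
for all $p\ge2$, all $\delta\le1/3$, and all $\epsilon$ below an absolute constant. In addition, Theorem~\ref{thm:upper} is within a factor $O(\log p)$ of optimal for each structure with $k=O(ed^2)$. This includes every tree, of any depth, whose sum nodes have at least two children, because such a tree has $k\le 2e-2$.
\end{remark}

\section{Sum-Product Networks}

We now define the model. Leaves may have different dimensions, and their scopes may overlap in any way that the following rules allow.

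\subsection{SPN Structures and Induced Trees}

\begin{definition}[SPN structure]
An \emph{SPN structure} $s$ over $\R^n$ is a finite DAG with a root from which all nodes are reachable. Every node has a nonempty \emph{scope}, which is a subset of $[n]$, and the root has scope $[n]$. Every internal node is a sum node or a product node. The children of a sum node have the same scope as that node. The scopes of the children of a product node partition its scope.

We write $b_i$ for the scope of leaf $i$, put $d_i=|b_i|$, and let $k$ be the number of edges leaving sum nodes. The \emph{parameter count} is $p(s)=k+\sum_id_i^2$.
\end{definition}

To obtain a density, give each leaf $i$ a Gaussian $y_i$ on $\R^{b_i}$, and give the edges leaving each sum node nonnegative weights that add up to one. A sum node computes the weighted sum of its children and a product node computes their product. We let $\Dist(s)$ be the set of densities computed in this way at the root.

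An \emph{induced tree} $T$ is obtained by starting at the root and following all edges out of each product node reached, and one edge out of each sum node reached \citep[see][]{ZPG16}. Children of a product node have disjoint scopes. Hence no node is reached twice, and the scopes of the leaves of $T$ partition $[n]$. In particular $n\le p(s)$. Expanding the network gives
\begin{equation}\label{eq:trees}
f=\sum_Tw_T\prod_{\text{leaves }i\in T}y_i,
\end{equation}
where $w_T$ is the product of the weights in $T$. The numbers $w_T$ form a probability distribution.

\subsection{Main Results: Formal}

Both theorems are proved in Section~\ref{sec:proofs}.

\begin{formalupper}
Let $p\ge2$, and let $\cS$ be a finite set of SPN structures over $\R^n$ with $p(s)\le p$ for all $s\in\cS$. For every $\gamma\in(0,1]$, the class $\bigcup_{s\in\cS}\Dist(s)$ can be properly $(3+\gamma)$-agnostically learned from
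\[
O\left(\frac{p\log\big(p\log(4/\gamma)\big)+\log|\cS|+\log(1/\delta)}{\epsilon^2}\right)
\]
samples.
\end{formalupper}

The informal statement is the case $|\cS|=1$ and $\gamma=2^{-p}$. There are only $p^{O(p)}$ structures with $p(s)\le p$ and at most $2p$ edges, so the same bound holds when such a structure is unknown. This covers all trees with $p(s)\le p$, after nodes with one child are contracted.

\begin{formallower}
There is an absolute constant $c>0$ such that the following hold for all $\epsilon\le c$ and $\delta\le1/3$.
\begin{enumerate}
\item[(a)] For every structure $s$, PAC-learning $\Dist(s)$ requires at least $c\,(\sum_id_i^2+\log(1/\delta))/\epsilon^2$ samples.
\item[(b)] Let $s_n$ be a product of $n$ sum nodes, each having two univariate leaves, so that $p(s_n)=4n$. PAC-learning $\Dist(s_n)$ requires at least $c\,n\log n/\epsilon^2$ samples.
\end{enumerate}
\end{formallower}

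\section{Test Families}

The minimum distance estimate of \citet{Yatracos85} compares candidate densities with the data on the sets $\{f>f'\}$. Its sample complexity is governed by the VC dimension of these sets \citep{DL01}. Even for GMMs, the known bounds on this dimension are far above the number of parameters. We use other sets that witness almost the same distance.

\subsection{Formal Definition of Test Families}

\begin{definition}[Test family]
A family $\cE$ of Borel sets is a \emph{$\gamma$-test family} for a class of densities $\cF$ if for all $f,f'\in\cF$ there is $E\in\cE$ with
$f(E)-f'(E)\ge(1-\gamma)\TV(f,f')$.
\end{definition}

The loss is multiplicative, so one family serves for every $\epsilon$.

\subsection{From Tests to Learning}

The usual analysis of the minimum distance estimate tolerates this loss.

\begin{proposition}\label{prop:learn}
If $\gamma\le1/2$ and $\cF$ has a $\gamma$-test family of VC dimension at most $V$, where $V\ge1$, then $\cF$ can be properly $(3+4\gamma)$-agnostically learned from $O((V+\log(1/\delta))/\epsilon^2)$ samples.
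\end{proposition}

\begin{proof}
By passing to an $L_1$-dense subset of $\cF$ and keeping one test per pair, we may assume that $\cF$ and $\cE$ are countable. Write $\|f-g\|_\cE=\sup_{E\in\cE}|f(E)-g(E)|$, and let $g_m$ be the empirical distribution. With probability at least $1-\delta$ we have $\|g-g_m\|_\cE=O(\sqrt{(V+\log(1/\delta))/m})$ \citep[Chapters 2--4]{DL01}. Choose $m$ to make this at most $\epsilon/6$. Let $\hat f\in\cF$ minimize $\|\hat f-g_m\|_\cE$ up to an additive $\epsilon/6$. For every $f\in\cF$,
\[
(1-\gamma)\TV(\hat f,f)\le\|\hat f-f\|_\cE\le2\|f-g_m\|_\cE+\epsilon/6\le2\TV(f,g)+\epsilon/2 .
\]
The triangle inequality and $1/(1-\gamma)\le1+2\gamma\le2$ give $\TV(\hat f,g)\le(3+4\gamma)\TV(f,g)+\epsilon$.
\end{proof}

We will bound $V$ with the following consequence of the theorem of \citet{Warren68}; see \citet[Corollary 2.1]{GJ95}.

\begin{lemma}[Warren]\label{lem:warren}
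For an absolute constant $C$, any $m\ge1$ real polynomials of degree at most $D\ge1$ in $v$ variables take at most $(CDm)^v$ sign patterns in $\{-,0,+\}^m$.
\end{lemma}

\section{Approximating SPNs}\label{sec:approx}

The graph plays no role in this section. Fix $N\ge\max\{n,2\}$ and at most $N$ Gaussian leaves $y_i=\exp q_i$ with scopes $b_i\subseteq[n]$. A \emph{term} is a set $A$ of leaves whose scopes partition $[n]$. There are at most $2^N$ terms. We write $y_A=\prod_{i\in A}y_i$ and $q_A=\log y_A$. Given real coefficients $c_A$ of either sign, and a set $\cP$ of terms, we put
\[
F=\sum_Ac_Ay_A,\qquad F_\cP=\sum_{A\in\cP}c_Ay_A .
\]

We will replace each $y_A$ by a function of the following kind. A \emph{cutoff of degree $D$} is a function $\chi(t)=P(t)\mathbf 1[t\le\theta]$, where $P$ is a polynomial of degree at most $D$.

\begin{definition}[Template]
A \emph{template} specifies, for each leaf $i$:
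\begin{itemize}
\item a partition of $b_i$ into sets called \emph{atoms};
\item a number $\xi_i$, a point $\nu_i\in\R^{b_i}$, and a quadratic $u_i$ on $\R^{b_i}$ with $u_i(0)=0$;
\item for each atom $a$ of $i$, a symmetric matrix $\Omega_{i,a}$ on $\R^a$.
\end{itemize}
Put $Q_{i,a}(x)=(x-\nu_i)_a^{\top}\Omega_{i,a}(x-\nu_i)_a$, and let $\nu_A\in\R^n$ be the concatenation of the $\nu_i$ with $i\in A$. Let $\mathsf T_D$ denote the Taylor polynomial of total degree $D$ at the origin. Given a cutoff $\chi$ of degree $D$, define
\begin{equation}\label{eq:surrogate}
\tilde y_A(x)=\mathsf T_D\Big[\exp\sum_{i\in A}u_i\Big](x-\nu_A)\cdot\prod_{i\in A}\Big(\xi_i\prod_{\text{atoms $a$ of $i$}}\chi\big(Q_{i,a}(x)\big)\Big).
\end{equation}
\end{definition}

A template has at most $5\sum_id_i^2$ real parameters.

\begin{theorem}[Relative approximation]\label{thm:approx}
For every $N\ge2$ and $\gamma\in(0,1)$ there is a cutoff of degree $D\le N^{O(1)}+O(\log(1/\gamma))$ with the following property. Any leaves as above have a template such that, for all real coefficients $c_A$,
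\[
\Big\|F-\sum_Ac_A\tilde y_A\Big\|_1\le\gamma\|F\|_1 .
\]
\end{theorem}

\subsection{Overview of Our Techniques}

Since $\|F\|_1$ can be arbitrarily small compared with the coefficients, the errors made on different terms must cancel whenever the terms themselves do.

We first group the terms into clusters. The terms of a cluster are close to a common Gaussian $B$, and different clusters are at distance at least $N^{-O(1)}$. The clusters come from rounding each leaf, so they are described by few parameters. Atoms are needed because terms with different scopes can be close.

We then show that different clusters cannot cancel deeply. Along a line, sums of Gaussians with different slopes grow at different rates, so they have comparable size only on a small set. A line that moves the coordinates of just one leaf in each term sees only $N$ different exponents. Using at most $N$ such directions, we separate a piece of a cluster from all other terms. This shows that the norm of the piece is at most $\exp(N^{O(1)})\|F\|_1$.

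Deep cancellation can occur inside a piece. There we divide by $B$ and truncate the Taylor series, which is a linear operation. A growth estimate, uniform in the coefficients, shows that degree $N^{O(1)}$ gives an error small enough to absorb the factor $\exp(N^{O(1)})$.

\subsection{Results}

We need two univariate lemmas and a fact about Gaussians. All three are proved in the appendix. There is a number $1\le\Gamma\le N^{O(1)}$, depending only on $N$, for which the univariate lemmas hold.

\begin{lemma}[Different slopes rarely cancel]\label{lem:cancel}
Let $H_1=\sum_{i\in I_1}c_i\exp q_i$ and $H_2=\sum_{i\in I_2}c_i\exp q_i$, with real $c_i$, real univariate quadratics $q_i$, and $|I_1|+|I_2|\le N$. For $\lambda>0$, the set of $t\in\R$ at which
\[
|q_i'(t)-q_j'(t)|\ge\lambda\ \text{ for all }i\in I_1,\ j\in I_2,\qquad\text{and}\qquad|H_1(t)+H_2(t)|<\tfrac12|H_1(t)|
\]
has measure at most $\Gamma/\lambda$.
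\end{lemma}

\begin{lemma}[Growth]\label{lem:growth}
Let $H=\sum_ic_i\exp q_i\not\equiv0$ have at most $N$ summands, with complex $c_i$ and complex univariate quadratics $q_i$. Suppose that $|q_i'(z)|\le\beta/r$ for all $i$ and all $|z|\le5r$. Let $M(\varrho)=\max_{|z|\le\varrho}|H(z)|$, and let $U$ be uniform on $[-r,r]$. Then
\[
\log M(4r)\le\log M(r)+\Gamma(1+\beta),\qquad\E\log|H(U)|\ge\log M(r)-\Gamma(1+\beta).
\]
\end{lemma}

A Gaussian $B=\cN(\mu,\Omega^{-1})$ on $\R^n$ defines the inner product $\langle v,v'\rangle_B=v^\top\Omega v'$ and the norm $|v|_B$. For a quadratic $u$ put
\[
\|u\|_B=\sup_{|v|_B=1}\|\partial_vu\|_{L_2(B)} .
\]
Every affine function $\ell$ satisfies
\begin{equation}\label{eq:affine}
\|\ell\|_{L_2(B)}^2=\ell(\mu)^2+\sup_{|v|_B=1}(\partial_v\ell)^2 .
\end{equation}
In particular, $|\partial_vu(\mu)|$ and $|\partial_v\partial_{v'}u|$ are at most $\|u\|_B$ for unit vectors $v,v'$.

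\begin{lemma}\label{lem:gauss}
There is an absolute constant $C_0\ge1$ such that, for Gaussians $B,y,y'$ on $\R^n$:
\begin{enumerate}
\item[(a)] if $\TV(y,B)\le1/C_0$, then $\|\log(y/B)\|_B\le C_0\TV(y,B)$;
\item[(b)] if $\|\log(y/B)\|_B$ and $\|\log(y'/B)\|_B$ are at most $1/2$, then $\TV(y,y')\le\sqrt{2n}\,\|\log(y/y')\|_B$.
\end{enumerate}
\end{lemma}

We fix four thresholds, each of which is at least $N^{-O(1)}$:
\[
\kappa=\frac1{3000N^2\Gamma},\qquad\eta=\frac{\kappa}{2C_0},\qquad\rho=\frac{\eta}{13N^4},\qquad\Delta=\frac{\rho}{2N}.
\]
The first step is to round the leaves.

\begin{lemma}[Rounding]\label{lem:round}
One can partition each $b_i$ into atoms, and choose a Gaussian $B_{i,a}$ on $\R^a$ for each atom $a$ of each leaf $i$, so that the following hold. Define the \emph{label} of a term $A$ to be the set of pairs $(a,B_{i,a})$ with $i\in A$, and let $B_A$ be the product of the Gaussians in the label.
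\begin{enumerate}
\item[(i)] $\TV(y_A,B_A)\le\eta$ for every term $A$.
\item[(ii)] If $\TV(y_A,y_{A'})\le\rho$, then $A$ and $A'$ have the same label.
\end{enumerate}
\end{lemma}

\begin{proof}
For $S\subseteq[n]$, let $\phi_A(S)$ be the TV distance between $y_A$ and the product of its marginals on $S$ and $[n]\setminus S$. For coordinates $t\ne t'$, let $\phi_A(t,t')$ be the minimum of $\phi_A(S)$ over the sets $S$ that contain exactly one of them.

If $t$ and $t'$ lie in different leaves of $A$, this minimum is $0$. If both lie in leaf $i$, it equals the corresponding minimum for $y_i$ alone: one inequality follows by marginalizing to $b_i$, and the other by taking $S\subseteq b_i$. So $\phi_A(t,t')$ takes at most $N^3$ values as $A,t,t'$ vary. Since $6\rho N^3<\eta/(2N)$, there is $\tau\in(0,\eta/(2N)]$ at distance more than $3\rho$ from all these values.

Call two coordinates equivalent for $A$ if no set $S$ with $\phi_A(S)\le\tau$ separates them. By the previous paragraph, each class lies in one leaf of $A$, and the classes inside a leaf depend only on that leaf. These classes are the atoms. For each set $a$, consider the leaves that have $a$ as an atom, and join two of them if their marginals on $a$ are within TV distance $\rho$. In each connected component, select the marginal of one leaf and use it as $B_{i,a}$ for every leaf $i$ of the component.

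For (i), start from the trivial partition of $[n]$ and split one part at a time along a set with $\phi_A(S)\le\tau$. The atoms are reached in fewer than $n$ steps. Marginalization does not increase TV distance, so each step changes the product of the marginals by at most $\tau$. Replacing each atom marginal by $B_{i,a}$ costs at most $N\rho$ per atom. The total is at most $N\tau+N^2\rho\le\eta$.

For (ii), we have $|\phi_A(S)-\phi_{A'}(S)|\le3\rho$ for all $S$. By the choice of $\tau$, the two terms have the same atoms. Their marginals on each atom are within $\rho$, so they receive the same Gaussian.
\end{proof}

A \emph{cluster} is the set of all terms with a given label, and its \emph{base} is their common Gaussian $B=B_A$. By Lemma~\ref{lem:gauss}(a),
\begin{equation}\label{eq:close}
\|q_A-\log B\|_B\le\kappa/2\qquad\text{for every $A$ in the cluster.}
\end{equation}
Next we cut a cluster into pieces that the other terms cannot cancel.

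\begin{lemma}[Pieces]\label{lem:pieces}
There is $1\le R\le N^{O(1)}$ for which the following holds. A cluster with base $B$ of mean $\mu$ can be partitioned into \emph{pieces}, where each piece $\cP$ has a basis $v_1,\dots,v_n$ of $\R^n$ with $|v_t|_B=1$ such that:
\begin{enumerate}
\item[(i)] the matrix $(\langle v_t,v_{t'}\rangle_B)$ has all its eigenvalues in $[1/2,3/2]$;
\item[(ii)] for every $t$ and every $A\in\cP$, the support of $v_t$ lies in the scope of one leaf of $A$;
\item[(iii)] if $U$ is uniform on $[-R,R]^n$ and $X=\mu+\sum_tU_tv_t$, then for any real coefficients $c_A$,
\[
\Pr\big[\,|F(X)|\ge2^{-N}|F_\cP(X)|\,\big]\ge3/4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Unit vectors and orthogonality refer to $\langle\cdot,\cdot\rangle_B$.

\emph{Splitting.} For a nonempty set $\cP$ of terms, call a leaf \emph{active} if it belongs to a term of $\cP$. Put two coordinates in the same \emph{block} if every active scope contains both or neither. For each block, each term of $\cP$ has exactly one leaf that meets the block, and this leaf contains it.

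Suppose there are a block, a unit vector $v$ supported on it, and two active leaves $i,j$ containing it, with $\|\partial_v(q_i-q_j)\|_{L_2(B)}>\Delta$. On the active leaves containing the block, join those pairs for which this distance is below $\Delta/N$. The resulting graph is disconnected. So these leaves split into nonempty groups $I_1,I_2$ with
\begin{equation}\label{eq:gap}
\|\partial_v(q_i-q_j)\|_{L_2(B)}\ge\Delta/N\qquad\text{for all }i\in I_1,\ j\in I_2 .
\end{equation}
Split $\cP$ in two according to the group that each term uses. Both parts are nonempty and have fewer active leaves than $\cP$.

Start from the set of \emph{all} terms, and split recursively for as long as possible. The recursion has depth at most $N$. The pieces are the final sets that meet the cluster.

\emph{Geometry of a piece.} Let $\cP$ be a piece and let $A\in\cP$ belong to the cluster. As $\cP$ cannot be split,
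\begin{equation}\label{eq:final}
\|\partial_v(q_{A'}-q_A)\|_{L_2(B)}\le\Delta
\end{equation}
for all $A'\in\cP$ and all unit $v$ supported on one block. Choose an orthonormal basis for the coordinate subspace of each block, and let $v_1,\dots,v_n$ be the union of these bases. Then (ii) holds.

Let $v,v'$ be basis vectors from different blocks. Some active leaf contains one of the blocks and misses the other. A term $A'\in\cP$ that uses this leaf has $\partial_v\partial_{v'}q_{A'}=0$. Hence, by \eqref{eq:affine}, \eqref{eq:close} and \eqref{eq:final},
\[
|\langle v,v'\rangle_B|=|\partial_v\partial_{v'}(q_{A'}-\log B)|\le\Delta+\kappa/2\le1/(2n).
\]
Gershgorin's theorem gives (i).

By (i), every unit vector is a combination of the $v_t$ whose coefficients have $\ell_1$ norm at most $\sqrt{2n}$. So \eqref{eq:final} gives $\|q_{A'}-q_A\|_B\le\sqrt{2n}\,\Delta\le\kappa/2$ for all $A'\in\cP$. Lemma~\ref{lem:gauss}(b) then gives $\TV(y_A,y_{A'})\le2n\Delta\le\rho$. By Lemma~\ref{lem:round}(ii), $\cP$ is contained in the cluster. Thus the pieces partition the cluster.

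\emph{Proof of (iii).} Let $\cP_0\supset\dots\supset\cP_L=\cP$ be the chain of splits leading to $\cP$. Then $F_{\cP_0}=F$ and $L\le N$. It suffices to show that, for each $l$, the inequality $|F_{\cP_{l-1}}(X)|\ge\frac12|F_{\cP_l}(X)|$ fails with probability at most $1/(4N)$. Let $v,I_1,I_2$ describe the $l$th split, with $I_1$ corresponding to $\cP_l$. Set
\[
\Delta'=\frac{\Delta}{2N^2},\qquad\lambda=\frac{\Delta'}{16N^4},\qquad R=\frac{8N^2\Gamma}{\lambda}.
\]

For $i\in I_1$ and $j\in I_2$, consider the affine function $\ell=\partial_v(q_i-q_j)$, and write $\ell(X)=\alpha_0+\sum_{t=1}^n\alpha_tU_t$. By \eqref{eq:affine} and (i), $\|\ell\|^2_{L_2(B)}\le\alpha_0^2+2\sum_{t\ge1}\alpha_t^2$. So \eqref{eq:gap} gives $\max_{t\ge0}|\alpha_t|\ge\Delta'$. If $R|\alpha_t|\ge\Delta'/(2N)$ for some $t\ge1$, then conditioning on the other coordinates gives $\Pr[|\ell(X)|<\lambda]\le2N\lambda/\Delta'$. Otherwise $|\alpha_0|\ge\Delta'$, and $|\ell(X)|\ge\Delta'/2>\lambda$ always. Thus all these functions satisfy $|\ell(X)|\ge\lambda$, except with probability at most $2N^3\lambda/\Delta'=1/(8N)$.

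Let $Z$ be the set of points at which all these functions satisfy $|\ell|\ge\lambda$ and yet $|F_{\cP_{l-1}}|<\frac12|F_{\cP_l}|$. Along a line $x+tv$, each term of $\cP_{l-1}$ varies only through its leaf in $I_1\cup I_2$. Lemma~\ref{lem:cancel} therefore applies with $H_1=F_{\cP_l}$ and $H_1+H_2=F_{\cP_{l-1}}$, and gives $\meas\{t:x+tv\in Z\}\le\Gamma/\lambda$. In the coordinates $U$, the vector $v$ has Euclidean length at most $\sqrt2$. The orthogonal projection of $[-R,R]^n$ onto any hyperplane has volume at most $\sqrt n(2R)^{n-1}$. By Fubini's theorem,
\[
\Pr[X\in Z]\le\frac{\sqrt{2n}\,\Gamma}{2R\lambda}\le\frac1{8N}.\qedhere
\]
\end{proof}

We can now bound the Taylor series of a piece by the norm of the whole sum.

\begin{lemma}[Taylor decay]\label{lem:taylor}
Let $\cP$ be a piece of a cluster with base $B$ of mean $\mu$. Let $G=F_\cP/B$, and let $G_j$ be the homogeneous part of degree $j$ of its Taylor series at $\mu$. For all $j\ge0$,
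\[
\|G_j\|_{L_2(B)}\le\exp\big(N^{O(1)}-j/2\big)\,\|F\|_1 .
\]
\end{lemma}

\begin{proof}
Assume $G\not\equiv0$. Write $x=\mu+\sum_tz_tv_t$, and view $G=\sum_{A\in\cP}c_A\exp(q_A-\log B)$ as an entire function of $z\in\mathbb C^n$. Let $M(r)$ be the maximum of $|G|$ on $\{\|z\|_\infty\le r\}$.

Fix all coordinates except $z_t$. By Lemma~\ref{lem:pieces}(ii), the exponent $q_A-\log B$ is then determined, up to an additive constant, by one leaf of $A$. So $G$ is a sum of at most $N$ exponentials of quadratics in $z_t$. For $r\ge1$ and $\|z\|_\infty\le5r$, inequality \eqref{eq:close} bounds the derivatives of these quadratics by $\kappa(1+5nr)\le6n\kappa r$. Thus Lemma~\ref{lem:growth} applies in each coordinate with $\beta=6n\kappa r^2$.

\emph{Bounding $G_j$ by $M(1)$.} Enlarging the radius in one coordinate at a time gives $\log M(4r)\le\log M(r)+n\Gamma(1+6n\kappa r^2)$. We apply this at the radii $1,4,16,\dots$ that are smaller than $r$. By the choice of $\kappa$, for all $r\ge1$,
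\[
\log\frac{M(r)}{M(1)}\le n\Gamma(1+\log r)+7n^2\Gamma\kappa r^2\le n\Gamma(1+\log r)+\frac{r^2}{288}.
\]
Cauchy's estimate gives $|G_j|\le M(r)(\|z\|_\infty/r)^j$. For real $x$, Lemma~\ref{lem:pieces}(i) gives $\|z\|_\infty\le\sqrt2\,|x-\mu|_B$. Also $\E_B|x-\mu|_B^{2j}\le(n+2j)^j$. Take $r=12\sqrt{n+2j}$. Since $\sqrt2/12\le\exp(-2)$,
\[
\|G_j\|_{L_2(B)}\le\exp\big(n\Gamma(1+\log r)+n/2-j\big)M(1)\le\exp\big(N^{O(1)}-j/2\big)M(1).
\]

\emph{Bounding $M(1)$ by $\|F\|_1$.} Start from a point at which $M(R)$ is attained, and replace its coordinates by $U_1,\dots,U_n$ in turn. The second inequality of Lemma~\ref{lem:growth}, applied conditionally at each step, gives
\[
\E\big[\log M(R)-\log|G(X)|\big]\le n\Gamma(1+6n\kappa R^2)\le N^{O(1)} .
\]
The variable in brackets is nonnegative. By Markov's inequality, $|G(X)|\ge\exp(-N^{O(1)})M(1)$ with probability at least $3/4$. Together with Lemma~\ref{lem:pieces}(iii), this gives
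\[
\E\,|F(X)/B(X)|\ge\exp(-N^{O(1)})M(1).
\]
In coordinates where $B$ is the standard Gaussian, $X$ is uniform on a parallelepiped of volume at least $1$, on which $|x|^2\le2nR^2$. So the density of $X$ is at most $(2\pi)^{n/2}\exp(nR^2)B$. It follows that $\E|F(X)/B(X)|\le\exp(N^{O(1)})\|F\|_1$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\zeta\in(0,1)$, to be chosen below. Take $\theta=C(N+\log(1/\zeta))$, with $C$ large enough that a chi-squared variable with at most $N$ degrees of freedom exceeds $\theta$ with probability at most $\zeta/2$. A Taylor polynomial of degree $O(\theta)$ approximates $\exp(-t/2)$ on $[0,\theta]$ with relative error $\zeta/4$. Dividing it by $1+\zeta/4$ gives a polynomial $P$ with
\[
1-\zeta/2\le P(t)\exp(t/2)\le1\qquad(0\le t\le\theta).
\]
Let $\chi(t)=P(t)\mathbf 1[t\le\theta]$, and let $D\ge\deg P$.

Use the atoms of Lemma~\ref{lem:round}. Let $(\nu_i)_a$ and $\Omega_{i,a}$ be the mean and the inverse covariance of $B_{i,a}$. Put $\xi_i=y_i(\nu_i)$, and define $u_i$ by
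\[
y_i(x)=\xi_i\exp\big(u_i(x-\nu_i)\big)\prod_a\exp\big(-Q_{i,a}(x)/2\big).
\]
Consider a term $A$ in a cluster with base $B$, whose mean is $\nu_A$. By \eqref{eq:surrogate}, $\tilde y_A$ is $\psi B$ times the degree $D$ Taylor polynomial of $y_A/B$ at $\nu_A$, where
\[
\psi=\prod_{i\in A}\prod_a\chi(Q_{i,a})\exp(Q_{i,a}/2).
\]
The function $\psi$ depends only on the label of $A$. It satisfies $0\le\psi\le1$ and $\E_B(1-\psi)\le n\zeta$, because each $Q_{i,a}$ is chi-squared under $B$.

For a piece $\cP$ of this cluster, linearity, the Cauchy--Schwarz inequality and Lemma~\ref{lem:taylor} give
\begin{align*}
\Big\|F_\cP-\sum_{A\in\cP}c_A\tilde y_A\Big\|_1
&=\E_B\Big|(1-\psi)G+\psi\sum_{j>D}G_j\Big|\\
&\le\sqrt{n\zeta}\sum_{j\ge0}\|G_j\|_{L_2(B)}+\sum_{j>D}\|G_j\|_{L_2(B)}\\
&\le\exp(N^{O(1)})\big(\sqrt\zeta+\exp(-D/2)\big)\|F\|_1 .
\end{align*}
The pieces of all the clusters partition the terms, so there are at most $2^N$ of them. Summing over the pieces gives an error of at most $\gamma\|F\|_1$, for suitable values of $\log(1/\zeta)$ and $D$ of size $N^{O(1)}+O(\log(1/\gamma))$. These values depend only on $N$ and $\gamma$.
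\end{proof}

\section{Additional Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $N=2p$, and take the cutoff and the degree $D$ of Theorem~\ref{thm:approx} for relative error $\gamma/8$. For $s,s'\in\cS$, work with the disjoint union of their leaves. By \eqref{eq:trees}, if $f\in\Dist(s)$ and $f'\in\Dist(s')$, then $f-f'=\sum_Ac_Ay_A$. Here each $c_A$ is a polynomial of degree at most $p$ in the weights of the two networks, and this polynomial depends only on $s,s'$ and $A$.

Let $\cE$ consist of the sets $\{\tilde F>0\}$, where $\tilde F=\sum_Ac_A\tilde y_A$, as $s,s'$, the weights and the template range over all possibilities.

\emph{The family is a test family.} Let $F=f-f'$, and use the template given by Theorem~\ref{thm:approx}. Where exactly one of $F$ and $\tilde F$ is positive, we have $|F|\le|F-\tilde F|$. Hence
\[
\int_{\{\tilde F>0\}}F\ \ge\ \TV(f,f')-\|F-\tilde F\|_1\ \ge\ (1-\gamma/4)\TV(f,f').
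\]

\emph{The family has small VC dimension.} Fix points $x_1,\dots,x_m$. There are $|\cS|^2$ choices of $(s,s')$, and at most $\prod_id_i^{d_i}\le4^p$ choices of atoms. After these choices, $\tilde F$ has at most $10p$ real parameters. The quantities $Q_{i,a}(x_j)-\theta$ are at most $2pm$ cubic polynomials in the parameters. Once their signs are fixed, \eqref{eq:surrogate} shows that each $\tilde F(x_j)$ agrees with a polynomial in the parameters of degree at most
\[
D'=p+2D+n+3nD .
\]
Here we used that the Taylor polynomial has degree at most $D$ in $\nu_A$ and, since $u_i(0)=0$, degree at most $D$ in the coefficients of the $u_i$. By two applications of Lemma~\ref{lem:warren}, $\cE$ cuts out at most
\[
|\cS|^2\,4^p\,(6Cpm)^{10p}\,(CD'm)^{10p}
\]
subsets of the $m$ points. This is at least $2^m$ only if $m=O(p\log(pD')+\log|\cS|)$. Finally, $\log(pD')=O(\log(p\log(4/\gamma)))$. Proposition~\ref{prop:learn}, with $\gamma/4$ in place of $\gamma$, gives the theorem.
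\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In a deep network, a careless choice of weights makes most leaves exponentially unlikely to be visited. The next lemma supplies balanced weights for every DAG.

\begin{lemma}\label{lem:balance}
Let $s$ be any structure and let $p_0=\sum_id_i^2$. There are weights for which the probabilities $W_i=\sum_{T\ni i}w_T$ of the leaves are positive and satisfy
\[
\sum_{i\in T}d_i^2/W_i\le p_0\qquad\text{for every induced tree }T.
\]
\end{lemma}

\begin{proof}
Among all distributions $\pi$ on induced trees, choose one that maximizes $\sum_id_i^2\log W_i$, where $W_i=\pi(i\in T)$. Every leaf lies in some induced tree, so all the $W_i$ are positive. The derivative of the objective toward the point mass at $T$ is $\sum_{i\in T}d_i^2/W_i-p_0$, and it cannot be positive.

Give an edge $uv$ leaving a sum node $u$ the weight $\pi(uv\in T)/\pi(u\in T)$, choosing the weights at $u$ arbitrarily if the denominator vanishes. A node other than the root is entered by at most one edge of an induced tree, so its probability is the sum of the probabilities of its incoming edges. By induction from the root, every node has the same probability under $(w_T)$ as under $\pi$.
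\end{proof}

We use Fano's inequality in the following form \citep[see][Chapter 2]{Tsybakov09}. Suppose that a class contains $M$ densities at pairwise TV distance more than $2\epsilon$, and that each of them has $\KL(f\,\|\,f_0)\le\beta$ for a common density $f_0$. Then PAC-learning the class from $m$ samples with $\delta\le1/3$ requires
\begin{equation}\label{eq:fano}
m\beta+\log2\ge\tfrac23\log M .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every class $\Dist(s)$ contains all the Gaussians $\cN(\mu,I)$. For small $\epsilon$, two of these with means $6\epsilon$ apart have TV distance more than $2\epsilon$ and divergence $18\epsilon^2$. A learner distinguishes them with error at most $\delta$, so data processing gives $18m\epsilon^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}$. Thus $m=\Omega(\log(1/\delta)/\epsilon^2)$. We may therefore assume that $p_0=\sum_id_i^2$ in (a), and $n$ in (b), exceed any given constant.

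\emph{Part (a).} Use the weights of Lemma~\ref{lem:balance}. Let $Z=(Z_i)$ assign to each leaf a symmetric $d_i\times d_i$ matrix of signs. There are at least $p_0/2$ free signs. The Varshamov--Gilbert bound gives at least $2^{p_0/16}$ assignments, any two of which differ in at least $p_0/16$ free signs. Any two of them therefore satisfy $\sum_i\|Z_i-Z_i'\|_F^2\ge p_0/4$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\alpha=4000\epsilon\le1/4$. Define $f_Z$ by giving leaf number $i$ the mean $(ih,\dots,ih)$, for a large number $h$, and the covariance
\[
\Sigma_i=I+\frac{\alpha Z_i}{\sqrt{p_0W_i}} .
\]
Let $\Sigma_T$ be the block diagonal covariance of the induced tree $T$. Lemma~\ref{lem:balance} gives $\|\Sigma_T-I\|_F\le\alpha$ for every $T$. In particular all the covariances are positive definite. Let $f_0$ have the same weights and means, and identity covariances. By convexity of the divergence and the formula for Gaussians, $\KL(f_Z\,\|\,f_0)\le\alpha^2$.

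For two distinct assignments in our family, let $Y=\|\Sigma_T-\Sigma_T'\|_F$, where $T$ is drawn from $(w_T)$. Then $Y\le2\alpha$ and
\[
\E Y^2=\sum_iW_i\,\frac{\alpha^2\|Z_i-Z_i'\|_F^2}{p_0W_i}\ge\frac{\alpha^2}{4},
\]
so $\E Y\ge\alpha/8$. Gaussians with a common mean and covariances $\Sigma,\Sigma'$ have TV distance at least $\frac1{100}\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$ \citep[Theorem 1.1]{DMR18}. For $\Sigma_T$ and $\Sigma_T'$, this is at least $Y/200$.

Induced trees with the same leaves give the same component in \eqref{eq:trees}. Trees with different sets of leaves have means at least $h$ apart. Hence
\[
\lim_{h\to\infty}\TV(f_Z,f_{Z'})=\E\,\TV\big(\cN(0,\Sigma_T),\cN(0,\Sigma_T')\big)\ge\frac{\alpha}{1600}>2\epsilon .
\]
Fix $h$ large enough for all the finitely many pairs. Then \eqref{eq:fano} gives $m=\Omega(p_0/\epsilon^2)$.

\emph{Part (b).} Let $\alpha=100\epsilon\le1/2$ and $w=\alpha/n$. For $j\in[n]$ put
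\[
\varphi=\cN(0,1),\qquad\varphi_j=\cN\Big(\frac jn,\frac1{16n^2}\Big),\qquad g_j=(1-w)\varphi+w\varphi_j .
\]
For a word $J\in[n]^n$, let $f_J(x)=\prod_tg_{J_t}(x_t)$, which lies in $\Dist(s_n)$. Since $\varphi_j\le2n$ and $\int\varphi_j/\varphi=O(1)$, we have $\KL(g_j\,\|\,\varphi)\le w^2\int\varphi_j^2/\varphi=O(\alpha^2/n)$. So $\KL(f_J\,\|\,\cN(0,I))=O(\alpha^2)$. A Hamming ball of radius $n/2$ contains at most $2^nn^{n/2}$ words. A greedy choice therefore gives at least $(\sqrt n/2)^n$ words at pairwise distance at least $n/2$.

Let $I_j$ be the open interval of length $1/n$ centered at $j/n$. Then $\varphi_j(I_j)\ge0.95$, and $\varphi_{j'}(I_j)\le0.05$ for $j'\ne j$. It follows that
\[
g_{j'}(I_j)\le1/n,\qquad g_j(I_j)\ge g_{j'}(I_j)+w/2 .
\]
For two chosen words $J\ne J'$, let $E$ be the event that $x_t\notin I_{J_t}$ for every $t$ with $J_t\ne J_t'$. Then $f_{J'}(E)\ge(1-1/n)^n\ge1/4$ and $f_J(E)\le(1-w/2)^{n/2}f_{J'}(E)$. Hence
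\[
\TV(f_J,f_{J'})\ge\tfrac14\big(1-\exp(-\alpha/4)\big)\ge\alpha/32>2\epsilon .
\]
Now \eqref{eq:fano} gives $m=\Omega(n\log n/\epsilon^2)$.
\end{proof}

\section{Previous Work}\label{sec:previous}

The closest work is that of \citet{AA20}, whose bound for trees uses the compression schemes of \citet{ABHLMP20}. \citet{LC26} recently studied DAG structured circuits over Boolean variables, with known structure and $S$ parameters. In the realizable setting and at constant confidence, they show that $O(S/\epsilon^2)$ samples suffice for deterministic circuits, and that $O(S\log S/\epsilon^4)$ suffice without determinism. Their lower bounds are $\Omega(S/\epsilon^2)$ in Hellinger distance and $\Omega(S/\epsilon)$ in TV distance, for $\epsilon$ below a threshold that depends on the circuit. They do not treat Gaussian leaves.

For mixtures of $k$ Gaussians in $\R^d$, \citet{ABHLMP20} prove the bound $\widetilde O(kd^2/\epsilon^2)$ with agnostic factor $12$, and note that any factor above $9$ is possible. The best bounds free of $\log(1/\epsilon)$ that they record are $O(k^4d^4/\epsilon^2)$ in general and $O((k^4d^2+k^3d^3)/\epsilon^2)$ in the axis-aligned case. These come from VC bounds of the type proved by \citet{KM97}. The case of Theorem~\ref{thm:lower}(a) for GMMs is due to \citet{ABHLMP20}. Our proof follows their use of Fano's inequality and distant components, and the use of sign matrices by \citet{DMR20}. The ingredient for general DAGs is Lemma~\ref{lem:balance}, whose first-order argument is familiar from optimal design \citep{KW60}.

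Combining polynomial approximation with the minimum distance estimate is a standard method for univariate densities \citep{CDSS14,CL26}. There one learns a class of piecewise polynomials in $x$, and the analogous class in high dimension is too large. We count sign patterns in parameter space, as \citet{GJ95} do for concept classes.

The factorization of a differential operator by Wronskians is classical \citep{Polya22}. It was used to count real zeros by \citet{VvdP75} and \citet{KPT15}. The plan of removing one exponential at a time, while controlling a logarithmic derivative outside a small set, comes from the proof of the Tur\'an--Nazarov inequality for linear exponents \citep{Nazarov93}. Lemmas~\ref{lem:cancel} and~\ref{lem:growth} adapt these ideas to quadratic exponents.

\section{Discussion}

We have determined, up to an absolute constant, the worst-case sample complexity of Gaussian SPNs with $p$ parameters. Shared nodes and misspecification do not change its order.

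For an individual structure, some gaps remain. The factor $\log p$ is needed for the trees $s_n$ but not for a single Gaussian, and we do not know exactly which structures need it. For DAGs with $k$ much larger than $ed^2$, our two bounds can be far apart. No lower bound of order $k/\epsilon^2$ holds for all of them, since any number of sum nodes above the same two leaves still computes a mixture of two Gaussians.

Our agnostic factor is slightly above $3$. Taking $\gamma=\epsilon$ in Theorem~\ref{thm:upper} and rescaling $\epsilon$ gives exactly $3$, at the price of replacing $\log p$ by $\log(p\log(4/\epsilon))$. Finally, our results concern samples only, and we make no claim about running time.

\appendix
\section{Omitted Proofs}

\subsection{Wronskians}

Let $h_1,\dots,h_K$, with $K\le N$, be linearly independent entire functions. Let $W_j$ be the Wronskian of the first $j$ of them, and let $W_0=1$. By analyticity, no $W_j$ vanishes identically. For $H$ in their span, put
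\[
r_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}},\qquad H_j=\frac{W(h_1,\dots,h_j,H)}{W_j}.
\]
Then
\begin{equation}\label{eq:factor}
H_0=H,\qquad H_j=H_{j-1}'-r_jH_{j-1},\qquad H_K=0 .
\end{equation}
Indeed, as operators applied to $H$, both sides of the middle identity are monic of order $j$ and annihilate $h_1,\dots,h_j$. Whenever we apply this to a sum, we first rewrite the sum using a linearly independent subset of its summands. We record two consequences.

\emph{Level sets.} Suppose that $h_i=p_i\exp q_i$, with real quadratics $q_i$ and real polynomials $p_i$ of degree $O(N^2)$. Each $W_j$ is $\exp(q_1+\dots+q_j)$ times a polynomial of degree $N^{O(1)}$. So the real zeros of all the $W_j$ cut $\R$ into $N^{O(1)}$ open intervals. Let $H\not\equiv0$ be real, and put $\phi_j=W_j/W_{j-1}$. By \eqref{eq:factor}, $H_j=\phi_j(H_{j-1}/\phi_j)'$. If $J$ is the first index with $H_J\equiv0$, then $H_{J-1}$ is a nonzero multiple of $\phi_J$, and so has no zero in any of the intervals. By Rolle's theorem, $H$ has fewer than $N$ zeros in each interval, and $N^{O(1)}$ real zeros in all.

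Call $h$ \emph{tame} if it is a quotient of two such real sums with a common set of at most $N$ exponents. A nonconstant tame function takes each value at most $N^{O(1)}$ times. Hence $\int_{\{|h|\le a\}}|h'|\le N^{O(1)}a$ by a change of variables. So every tame $h$ satisfies, for $a,b>0$,
\begin{equation}\label{eq:level}
\meas\{t:|h(t)|\le a,\ |h'(t)|\ge b\}\le N^{O(1)}a/b .
\end{equation}

\emph{Pure exponentials.} Suppose that $h_i=\exp q_i$, with real or complex quadratics. The polynomial factor of each $W_j$ has degree at most $N^2$. Let $\cZ$ be the set of all complex zeros of these factors. Then $|\cZ|\le N^3$, each $r_j$ is a rational function of degree $O(N^2)$, and
\begin{equation}\label{eq:rj}
|r_j(z)-q_j'(z)|\le\frac{2N^2}{\operatorname{dist}(z,\cZ)} .
\end{equation}
Also, each $H_j$ is a sum $\sum_ip_i\exp q_i$ divided by a polynomial, all the polynomials having degree at most $N^2$.

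\subsection{Proof of Lemma~\ref{lem:cancel}}

We first show that, at most points, a sum grows at the rate of one of its summands.

\begin{proposition}\label{prop:slope}
Let $H=\sum_ic_i\exp q_i\not\equiv0$ have at most $N$ summands, with real $c_i$ and real quadratics $q_i$. For $\lambda>0$, we have $\min_i|H'/H-q_i'|\le\lambda$ outside a set of measure $N^{O(1)}/\lambda$.
\end{proposition}

\begin{proof}
By rescaling the variable, it suffices to treat $\lambda=2N+1$. Let $J$ be the first index with $H_J\equiv0$, and put $\ell_j=H_j'/H_j$ for $j<J$. We ignore the finitely many real zeros of these $H_j$ and of the Wronskians. We show by downward induction on $j$ that
\begin{equation}\label{eq:induct}
\min_i|\ell_j-r_i|\le2(J-1-j)
\end{equation}
outside an exceptional set, to which each step adds measure $N^{O(1)}$. The base case holds because \eqref{eq:factor} gives $\ell_{J-1}=r_J$.

For the step from $j$ to $j-1$, let $h=H_j/H_{j-1}$. By \eqref{eq:factor},
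\[
h=\ell_{j-1}-r_j,\qquad h'/h=\ell_j-\ell_{j-1}.
\]
Consider a point at which \eqref{eq:induct} holds for $j$, with minimizing index $i$, and fails for $j-1$. At this point $|h|>1$ and $|h'/h|>2$. Put $\sigma=r_i-r_j$. Since $h+h'/h-\sigma=\ell_j-r_i$, we also have
\[
|\sigma-h|\le2N+|h'/h| .
\]
For each $i$, we bound the measure of such points in two cases.

\emph{Case 1: $|h'/h|\ge|h|/(4N)$.} The tame function $1/h$ satisfies $|1/h|\le1$ and $|(1/h)'|\ge1/(4N)$. By \eqref{eq:level}, these points have measure $N^{O(1)}$.

\emph{Case 2: $|h'/h|<|h|/(4N)$.} Now $|h|>8N$, so $|\sigma-h|\le|h|/2$ and $\sigma/h\in[1/2,3/2]$. In particular $\sigma$ is a nonzero rational function of degree $O(N^2)$. Hence $|\sigma'/\sigma|\le1$ except within distance $O(N^2)$ of its zeros and poles, which excludes measure $O(N^4)$. At the remaining points,
\[
|(\sigma/h)'|=|\sigma/h|\cdot|\sigma'/\sigma-h'/h|\ge1/2 .
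\]
The function $\sigma/h$ is tame, so \eqref{eq:level} again gives measure $N^{O(1)}$.

This proves \eqref{eq:induct}. Finally, \eqref{eq:rj} gives $|r_i-q_i'|\le1$ for all $i$ outside a set of measure $4N^5$. Combining this with \eqref{eq:induct} for $j=0$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
The set is empty if $H_1\equiv0$ or $H_2\equiv0$. Otherwise consider the tame function $h=H_2/H_1$. On the set in question, $1/2\le|h|\le3/2$. Apply Proposition~\ref{prop:slope} to $H_1$ and to $H_2$ with $\lambda/4$. After removing measure $N^{O(1)}/\lambda$, we have $|h'/h|=|H_2'/H_2-H_1'/H_1|\ge\lambda/2$ on the set, and therefore $|h'|\ge\lambda/4$. By \eqref{eq:level}, what remains also has measure $N^{O(1)}/\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
By rescaling, assume $r=1$. Let $\omega=c/N^3$ for a small absolute constant $c>0$. Choose a circle $|z|=\varrho$ with $\varrho\in[4,5]$, and a radial segment from modulus $1/2$ to modulus $5$, both at distance at least $2\omega$ from $\cZ$. This is possible because each point of $\cZ$ excludes a set of radii, and a set of angles, of measure $O(\omega)$. Let $z_0$ be the inner end of the segment. By \eqref{eq:rj},
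\[
|r_j|\le\Lambda:=\beta+2N^2/\omega
\]
on the circle, on the segment, and on the disc of radius $\omega$ about $z_0$.

On that disc $|H|\le M(1)$. Apply \eqref{eq:factor} and Cauchy's estimate on concentric discs whose radii decrease by $\omega/N$ at each step. This gives $|H_j(z_0)|\le(N/\omega+\Lambda)^jM(1)$.

By \eqref{eq:factor}, the vector $(H_0,\dots,H_{K-1})$ solves the linear system $H_{j-1}'=r_jH_{j-1}+H_j$, with $H_K=0$. Each point of the circle is reached from $z_0$ by a path of length less than $40$ along the segment and the circle. Gr\"onwall's inequality and the maximum principle give
\[
M(4)\le\exp\big(40(\Lambda+1)\big)(N/\omega+\Lambda)^NM(1)\le\exp\big(N^{O(1)}(1+\beta)\big)M(1).
\]
This is the first inequality.

For the second, let $v=\log M(4)-\log|H|$ on the disc $|z|<4$. By the Poisson--Jensen formula, $v$ is the sum of a nonnegative harmonic function and the Green functions
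\[
g_\zeta(z)=\log\frac{|16-\bar\zeta z|}{4|z-\zeta|}
\]
over the zeros $\zeta$ of $H$ in that disc. We claim that each summand $g$ satisfies $\E g(U)\le C\min_{|z|\le1}g(z)$ for an absolute constant $C$. If $g$ is harmonic on $|z|<2$, this is Harnack's inequality. Otherwise $g=g_\zeta$ with $|\zeta|<2$. In that case $g\ge\log(14/12)$ on the unit disc, while $\E g(U)\le\E\log(5/|U-\zeta|)=O(1)$.

Evaluating the summands at a point where $M(1)$ is attained gives $\E v(U)\le C\log(M(4)/M(1))$. Hence
\[
\E\log|H(U)|\ge\log M(1)-C\log\big(M(4)/M(1)\big),
\]
and the first inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
Both statements are invariant under affine changes of coordinates, so assume $B=\cN(0,I)$. For $y=\cN(\mu,\Sigma)$,
\begin{equation}\label{eq:grad}
\nabla\log(y/B)=(I-\Sigma^{-1})x+\Sigma^{-1}\mu .
\end{equation}

(a) In one dimension, $\TV(\cN(a,\sigma^2),\cN(0,1))\ge\frac1{200}\min\{1,\max\{|a|,|\sigma^2-1|\}\}$ \citep[Theorem 1.3]{DMR18}. Apply this to every one-dimensional projection. If $\TV(y,B)\le1/400$, then $|\mu|$ and the operator norm of $\Sigma-I$ are at most $200\TV(y,B)\le1/2$. The claim follows from \eqref{eq:grad}.

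(b) By \eqref{eq:affine} and \eqref{eq:grad}, both $y$ and $y'$ have covariance at most $2I$ and mean of norm at most $1$. So $\E_y\ell^2\le4\E_B\ell^2$ for every affine function $\ell$. The Gaussian logarithmic Sobolev inequality for $y'$ gives
\[
\KL(y\,\|\,y')\le\E_y|\nabla\log(y/y')|^2\le4n\|\log(y/y')\|_B^2 .
\]
Pinsker's inequality completes the proof.
\end{proof}

\end{document}
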